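# Relative Bellman–Whitney Envelopes: Sharp Action Certificates in Offline Control under Support Holes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which decisions are determined by offline data with support holes when the optimal action-value function is Lipschitz. Existing certificates compare a lower envelope for one action with an upper envelope for another, and so ignore uncertainty that the two actions share. For deterministic dynamics we obtain the exact identified set of every action gap and every optimal value, with no closure assumption. The endpoints are given by *relative envelopes*: a single compatible $Q$-function maximizes all differences against a chosen base point. Under Bellman–Lipschitz closure, three sweeps compute them. Without closure, computing them is polynomial-time equivalent to solving mean-payoff games, which yields an exact quasi-polynomial algorithm. For stochastic dynamics we prove that the ordinary envelope certificates cannot be improved efficiently in the worst case. At horizon three and under closure, it is NP-hard to distinguish an action that is always optimal from one whose gap nearly reaches the envelope bound. Nevertheless, under closure one can decide in polynomial time whether the data determine an entire optimal policy. When they do, the same algorithm returns such a policy and every sharp gap.

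## 1. Introduction and Positioning

Logged data often leave part of the state–action space unobserved. Smoothness then confines the action-value function to a compatibility class without determining it. Anonymous (2026) showed that, under a closure condition, two backward recursions give the sharp range of the value of a fixed policy. These are the Bellman–Whitney envelopes. For control, that paper certifies an action by comparing its lower envelope with the largest upper envelope. The certificate is valid but not sharp. Two actions that lead to the same hole can have wide, overlapping ranges while their difference is known exactly.

We ask which decisions the data really determine. The object of interest is the identified set of the gap $V_h(s)-Q_h(s,a)$, as $Q$ ranges over the class $\mathfrak C$ of Lipschitz functions that satisfy the Bellman optimality equation on the support. This class is not convex, and the gap is not monotone in $Q$.

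Our main result solves this problem for deterministic dynamics. For every base point $y$ we construct a function $E_y$, by monotone iteration, such that

$$\{Q(x)-Q(y):Q\in\mathfrak C\}=[-E_x(y),\,E_y(x)].$$

Here $x$ and $y$ may be states or state–action pairs at any stages. We then determine the cost of computing these endpoints, and what remains possible when transitions are random.

| | With closure | Without closure |
|---|---|---|
| Deterministic | Sharp gaps in three sweeps | Sharp gaps are equivalent to mean-payoff games |
| Stochastic | One action: NP-hard to improve on the envelopes. Whole policy: identification is in P | Nonemptiness of $\mathfrak C$ is NP-hard |

**Contributions.** There are four. First, we prove the *relative envelope theorem* on arbitrary compact state spaces, with a closed form and a stability bound under closure. Second, we prove an *equivalence with mean-payoff games*, which holds already at horizon three with states on a line. Third, we prove *tight hardness* for stochastic dynamics: unless P = NP, every sound and efficient certificate sometimes reports almost the full envelope bound for an action whose true gap is zero. Fourth, we give *whole-policy certificates* whose error is controlled by the true ambiguity of later decisions, however large the holes are.

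**Positioning relative to prior work.** Khan et al. (2024) give sharp one-step value bounds under smoothness. Tang et al. (2020) compute Lipschitz envelopes for a fixed policy in deterministic systems, keeping one side of each Bellman equation. Anonymous (2026) treats stochastic dynamics under closure, and we use that paper's control class unchanged. All three obtain their bounds on values, whereas we need differences of optimal values. Wen & Van Roy (2013) propagate interval constraints on $Q^\star$ to explore deterministic systems. Liu et al. (2026) study the statistical cost of acting on a confidence set for $Q^\star$.

Hardness is known for several neighboring problems: worst-case returns over Lipschitz dynamics (Fonteneau et al., 2013), optimism over Bellman-consistent functions (Dann et al., 2018), deterministic systems with linear $Q^\star$ (Kane et al., 2022), minimax regret (Xu & Mannor, 2009; Engelen et al., 2026), and necessary optimality in interval linear programs (Hladík, 2012). Our stochastic lower bound adds a gap that matches the envelope certificate.

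We borrow several tools. Constraints preserved by maxima were studied by Jeavons & Cooper (1995), and their link to mean-payoff games is known (Akian et al., 2012). Our iteration is a form of energy-game value iteration (Brim et al., 2011). What is new is that deterministic offline control has exactly this structure, and can express every such game.

**Why this problem is structurally different.** A backward recursion carries information only from later stages to earlier ones. A comparison also needs the opposite direction. Supposing that one action is poor caps the values of its successors. Those caps spread through the metric and then return to limit the competing action. With deterministic transitions a cap passes to a single successor. With random transitions it constrains only an average, which can be met in many incomparable ways.

**Organization.** Section 2 defines the sharp gaps. Sections 3 and 4 treat deterministic dynamics, and Sections 5 and 6 treat stochastic dynamics. Complete proofs are in the appendices.

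## 2. Setup and Sharp Action Gaps

At stage $h\in[H]$ the state space $(\mathcal S_h,d_h^{\rm S})$ is compact and the action set $\mathcal A$ is finite. The space $\mathcal X_h=\mathcal S_h\times\mathcal A$ has metric $d_h((s,a),(s',a'))=d^{\rm S}_h(s,s')+\mathbb I\{a\ne a'\}$. We set $\mathcal S_{H+1}=\{\bot\}$ and $V_{H+1}(\bot)=0$.

The data identify a nonempty closed support $C_h\subseteq\mathcal X_h$. On it they identify the mean reward $r_h$, with $|r_h|\le R_{\max}$, and the kernel $P_h$. Write

$$(B_hv)(c)=r_h(c)+\int v(s)\,P_h(ds\mid c),\qquad c\in C_h.$$

The data are *deterministic* if each $P_h(\cdot\mid c)$ is a point mass at some $f_h(c)$. A *finite instance* has finite state spaces and rational data, listed explicitly with numbers in binary.

**Definition 2.1 (Compatibility class).** Given radii $L_1,\dots,L_H$, the class $\mathfrak C$ consists of all $Q=(Q_h)_{h\le H}$ such that $Q_h$ is $L_h$-Lipschitz and

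$$Q_h=B_hV_{h+1}\ \text{ on }C_h,\qquad\text{where }V_h(s)=\max_aQ_h(s,a).$$

Call an MDP *compatible* if it agrees with the data and its optimal action-value function has these radii. Then $\mathfrak C$ is exactly the set of optimal action-value functions of compatible MDPs. Indeed, given $Q\in\mathfrak C$, send each $x\notin C_h$ to a fixed next state $s'$ with reward $Q_h(x)-V_{h+1}(s')$.

**Definition 2.2 (Sharp gaps).** For $(s,a)\in\mathcal X_h$, let

$$\overline G_h(s,a)=\sup_{Q\in\mathfrak C}\,[V_h(s)-Q_h(s,a)],\qquad \underline G_h(s,a)=\inf_{Q\in\mathfrak C}\,[V_h(s)-Q_h(s,a)].$$

An action is $\delta$-optimal in every compatible MDP exactly when $\overline G_h(s,a)\le\delta$. It loses at least $\delta$ in every compatible MDP exactly when $\underline G_h(s,a)\ge\delta$.

The next condition is used only where stated.

**Assumption 2.3 (Closure).** The function $B_hv$ is $L_h$-Lipschitz on $C_h$ for every $L_{h+1}$-Lipschitz $v$. At $h=H$ this is required for $v=0$.

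For $g:C_h\to\mathbb R$, the extension formulas of McShane (1934) and Whitney (1934) are

$$(\mathcal W_h^-g)(x)=\sup_{c\in C_h}\{g(c)-L_hd_h(x,c)\},\qquad(\mathcal W_h^+g)(x)=\inf_{c\in C_h}\{g(c)+L_hd_h(x,c)\}.$$

The ordinary envelopes are $\underline Q_h=\mathcal W_h^-B_h\underline V_{h+1}$ and $\overline Q_h=\mathcal W_h^+B_h\overline V_{h+1}$, with state values obtained by maximizing over actions. Under closure, both belong to $\mathfrak C$ and every member of $\mathfrak C$ lies between them (Anonymous, 2026, Theorem J.3). The envelope certificates are the resulting bounds

$$\overline G_h(s,a)\le\overline V_h(s)-\underline Q_h(s,a),\qquad \underline G_h(s,a)\ge\underline V_h(s)-\overline Q_h(s,a).\tag{2.1}$$

**Example 2.4 (Envelope ambiguity need not be intrinsic).** Take $H=2$, one state per stage, actions $\{0,1\}$ and $L_1=L_2=1$. Both first-stage actions are supported, with rewards $1/2$ and $0$. At stage two, action $0$ has reward zero and action $1$ is a hole. Closure holds. The first-stage ranges are $[1/2,3/2]$ and $[0,1]$, so (2.1) leaves both actions ambiguous at every tolerance below one. Yet action $0$ is better by exactly $1/2$ in every compatible MDP.

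## 3. Sharp Certification via Relative Envelopes

Let the data be deterministic. Let $\mathcal N$ be the disjoint union of all state spaces, all state–action spaces and $\{\bot\}$, and call its elements *nodes*. We view $Q\in\mathfrak C$ as one function on $\mathcal N$, equal to $V_h$ on states and to zero at $\bot$. Backward induction gives $|Q|\le K$ for any $K\ge\sum_h(R_{\max}+L_h\operatorname{diam}\mathcal X_h)$.

Consider the following inequalities for $u:\mathcal N\to[-\infty,\infty)$:

$$\begin{aligned}
&\text{(L)}&&u(x)\le u(x')+L_hd_h(x,x'),&&x,x'\in\mathcal X_h,\\
&\text{(M)}&&u(s,a)\le u(s),\qquad u(s)\le\max_b u(s,b),&&(s,a)\in\mathcal X_h,\\
&\text{(B)}&&u(c)\le u(f_h(c))+r_h(c),&&c\in C_h,\\
&\text{(F)}&&u(f_h(c))\le u(c)-r_h(c),&&c\in C_h.
\end{aligned}\tag{3.1}$$

Constraint (B) carries information backward in time, and (F) carries it forward. Let $(\mathsf Tu)(x)$ be the infimum of $u(x)$ and of the right-hand sides of all constraints with $u(x)$ on the left.

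**Definition 3.1 (Relative envelope).** For a node $y$, let $u_y$ equal $0$ at $y$ and $2K$ elsewhere. The envelope relative to $y$ is the decreasing limit $E_y=\lim_k\mathsf T^ku_y$.

**Theorem 3.2 (Sharp relative envelopes).** *Let the data be deterministic. If $\mathfrak C$ is empty, then $E_y\equiv-\infty$ for every $y$. Otherwise:*

1. *The function $Q^y=E_y-E_y(\bot)$ belongs to $\mathfrak C$. It maximizes $Q(x)-Q(y)$ over $\mathfrak C$ for all nodes $x$ at once, and the maximum is $E_y(x)$.*
2. *The identified set of $Q(x)-Q(y)$ is the interval $[-E_x(y),E_y(x)]$.*

*In particular, the optimal value at a state $s$ has identified set $[-E_s(\bot),E_\bot(s)]$, and*

$$\overline G_h(s,a)=E_{(s,a)}(s),\qquad \underline G_h(s,a)=-E_s(s,a).$$

*Proof sketch; full proof in Appendix B.* The real solutions of (3.1) are the members of $\mathfrak C$ plus constants. They are closed under pointwise maxima. The iteration finds the greatest solution that vanishes at $y$, and the solutions $\max\{E_y,E_x+\lambda\}$ sweep out the interval. □

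Under closure, no iteration is needed. Fix a node $y$ at stage $h\le H$. Put $Y=\{y\}$ if $y$ is a pair, and $Y=\{y\}\times\mathcal A$ if $y$ is a state. The first sweep computes $\underline Q$ and the level $\ell=\underline Q(y)$. The second runs forward:

$$\begin{aligned}
U_h(x)&=\ell+L_h\operatorname{dist}(x,Y),\\
U_{t+1}(s,a)&=\inf_{c\in C_t}\{U_t(c)-r_t(c)+L_{t+1}d^{\rm S}_{t+1}(s,f_t(c))\}.
\end{aligned}$$

The third runs backward from $\widetilde V_{H+1}=0$:

$$\widetilde Q_t=\min\{U_t,\ \mathcal W_t^+B_t\widetilde V_{t+1}\},\qquad\widetilde V_t=\max_a\widetilde Q_t(\cdot,a).$$

**Theorem 3.3 (Three-sweep formula).** *For deterministic data satisfying closure, $E_y=\widetilde Q-\ell$ at all nodes of stages $h,\dots,H+1$.*

*Proof sketch; full proof in Appendix B.* The forward sweep records the caps implied by $Q(y)\le\ell$. The backward sweep constructs the largest compatible sequence below them. Any compatible sequence can be brought to level $\ell$ by lowering it and taking its maximum with $\underline Q$. □

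The iteration also handles finite samples and small transition noise.

**Corollary 3.4 (Sampled and noisy data).** *Assume closure, with arbitrary kernels. Let $\widehat C_h\subseteq C_h$ be a finite $\eta_h$-net of $C_h$. Suppose $\hat r_h,\hat f_h$ satisfy*

$$|r_h(c)-\hat r_h(c)|+L_{h+1}\int d^{\rm S}_{h+1}(s,\hat f_h(c))\,P_h(ds\mid c)\le\alpha_h,\qquad c\in\widehat C_h,$$

*where the second term is zero for $h=H$. Compute $\widehat E_y$ from $(\widehat C_h,\hat r_h,\hat f_h)$, adding $\alpha_h$ to the right-hand sides of (B) and (F) and $2\sum_h\alpha_h$ to $K$. Then*

$$0\le\widehat E_y(x)-\sup_{Q\in\mathfrak C}[Q(x)-Q(y)]\le4\sum_h(\alpha_h+L_h\eta_h).$$

## 4. Equivalence with Mean-Payoff Games

Without closure, information can travel backward and forward many times. We now identify the exact complexity of this process.

A mean-payoff game is a finite directed graph with integer edge weights and no sinks. Each vertex belongs to Max or to Min, and its owner chooses the next edge. Max *wins* from a vertex if she can force the lower limit of the average weight to be nonnegative.

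**Theorem 4.1 (Game equivalence).** *The following problems are equivalent under polynomial-time Turing reductions:*

1. *deciding the winner of a mean-payoff game;*
2. *computing all relative envelopes of a finite deterministic instance;*
3. *deciding whether a given action is optimal in every compatible MDP, for a finite deterministic instance with $\mathfrak C\ne\varnothing$.*

*Problem 3 remains equivalent to the others when $H=3$, there are three actions, the states lie on a line, and a member of $\mathfrak C$ is supplied.*

*Proof sketch; full proof in Appendix C.* In one direction, Min chooses a constraint of (3.1) and Max chooses a term on its right-hand side. In the other, holes at stage three store a potential for the game. Stage two evaluates Max's choices. Pairs of neighboring states at stage one enforce the potential inequalities through the Lipschitz condition. □

OpenAI (2026) gives a deterministic algorithm that finds the winning set of a mean-payoff game of binary length $N$ in $2^{O(\log^2N)}$ bit operations. This yields the following.

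**Corollary 4.2 (Exact control without closure).** *For a finite deterministic instance of binary length $N$, one can test whether $\mathfrak C$ is empty, and otherwise compute all sharp gaps and optimal-value intervals, in time $2^{O(\log^2N)}$.*

**Remark 4.3 (What closure buys).** In deterministic control, closure is not needed for sharp identification. Its role is computational: it reduces a general game to three sweeps.

## 5. Optimality of Envelope Certificates under Stochastic Dynamics

Expectations do not commute with maxima, so Theorem 3.2 does not extend to random transitions. The next theorem shows that no efficient method can replace it, even approximately.

**Theorem 5.1 (Tight hardness).** *Fix a rational $\varepsilon\in(0,1/2)$. Consider finite instances with $H=3$, discrete state metrics, holes only at the last stage, and a number of actions depending only on $\varepsilon$. The following are NP-hard:*

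1. *under closure, distinguishing $\overline G_1(s,a)=0$ from $\overline G_1(s,a)\ge1-\varepsilon$, when the upper bound in (2.1) equals $1$;*
2. *under closure, distinguishing $\underline G_1(s,b)\ge1-\varepsilon$ from $\underline G_1(s,b)\le\varepsilon$, when the lower bound in (2.1) equals $0$;*
3. *without closure, deciding whether $\mathfrak C$ is nonempty.*

*In parts 1 and 2, the first-stage envelopes have width one.*

*Proof sketch; full proof in Appendix D.* We reduce from Label Cover. One action averages the hole values. The other leads to a decision that selects a label. A satisfying labeling gives sparse hole values that make the first action almost minimal and the second maximal. Conversely, Bessel's inequality turns any noticeable advantage of the second action into a good labeling. □

**Remark 5.2 (In what sense the envelopes are optimal).** Suppose a polynomial-time algorithm always returns an upper bound on $\overline G$. Unless P = NP, on some instance it returns at least $1-\varepsilon$ times the envelope bound although the true gap is zero. Thus (2.1) is not sharp, but in the worst case it is the best efficient certificate.

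## 6. Certifiable Policies

In the hard instances, the action to be certified is followed by decisions that are themselves ambiguous. Under closure, this is the only obstruction. Define the intrinsic ambiguity of stage $h$ by

$$\delta_h^\star=\max_s\min_a\overline G_h(s,a),\qquad\delta^\star=\max_h\delta^\star_h.$$

Some policy is optimal from every state in every compatible MDP exactly when $\delta^\star=0$. In general, every deterministic Markov policy has regret at least $\delta^\star$, in the worst case over compatible MDPs and starting stages and states.

For a finite instance, start from $\mathcal K_{H+1}=\{V_{H+1}=0\}$ and perform three steps for $h=H,\dots,1$.

1. Form the polytope $\mathcal Q_h$ by adjoining to $\mathcal K_{h+1}$ an $L_h$-Lipschitz variable $Q_h$ with $Q_h=B_hV_{h+1}$ on $C_h$.
2. Let $\overline\gamma_h(s,a)$ and $\underline\gamma_h(s,a)$ be the maximum and minimum over $\mathcal Q_h$ of $\max_bQ_h(s,b)-Q_h(s,a)$.
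3. Form $\mathcal K_h$ by adjoining to $\mathcal Q_h$ a variable $V_h$ with
$$Q_h(s,a)\le V_h(s)\le Q_h(s,a)+\overline\gamma_h(s,a)\quad\text{for all }s,a.$$

Put $\delta_h=\max_s\min_a\overline\gamma_h(s,a)$ and $e_h=\sum_{t\ge h}\delta_t$. Let $\hat\pi_h(s)$ minimize $\overline\gamma_h(s,\cdot)$.

**Theorem 6.1 (Whole-policy certificates).** *On a finite instance satisfying closure, with arbitrary kernels, this algorithm runs in polynomial time. Its outputs satisfy*

$$\overline G_h\le\overline\gamma_h\le\overline G_h+e_{h+1},\qquad\underline G_h-e_{h+1}\le\underline\gamma_h\le\underline G_h,\qquad e_h\le\sum_{t\ge h}2^{t-h}\delta_t^\star.$$

*The policy $\hat\pi$ has regret at most $e_1\le(2^H-1)\delta^\star$ from every state of every compatible MDP. In particular, the data determine an optimal policy if and only if $e_1=0$. In that case $\hat\pi$ is such a policy, and all reported gaps are sharp.*

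*Proof sketch; full proof in Appendix E.* The polytopes contain every compatible sequence. Conversely, closure lets us move each point of $\mathcal K_h$ to a compatible sequence while lowering $V_h$ by at most $e_h$. □

When the radii have slack, a good policy can be found with only a linear loss in the horizon.

**Proposition 6.2 (Policies under slack).** *Consider a finite instance satisfying closure. Suppose $Q^0\in\mathfrak C$ and each $Q_h^0$ is $\theta L_h$-Lipschitz, where $0\le\theta<1$. Then every action $a$ that is greedy for $Q_h^0$ at $s$ satisfies*

$$\overline G_h(s,a)\le\frac{2(2H-1)}{1-\theta}\,\delta^\star.$$

The proof, in Appendix E, adapts the midpoint argument of Kasperski & Zieliński (2006) to the nonconvex class $\mathfrak C$.

**Remark 6.3 (What is and is not settled).** At horizon three, the gap of one action admits no multiplicative approximation unless P = NP, while $e_1$ approximates $\delta^\star$ within a factor of seven. The test for $\delta^\star=0$ is exact at every horizon. For $\delta^\star>0$, we do not know whether the factor $2^H$ in the certificate is necessary.

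## Impact Statement

Sharp certificates separate decisions that need new data from decisions that only appear to need them. This may prevent unnecessary experiments where exploration is costly. The guarantees depend on the chosen metric and radii, which cannot be verified inside a hole. Sharp certificates use those assumptions more fully than ordinary envelopes do, so they should be reported over a range of radii.

## A. Extension Lemmas

We use three standard facts about a bounded $g:C_h\to\mathbb R$. The function $\mathcal W_h^+g$ is $L_h$-Lipschitz. It dominates every $L_h$-Lipschitz function that is at most $g$ on $C_h$. It equals $g$ on $C_h$ if $g$ is $L_h$-Lipschitz.

A *compatible tail* is a sequence $(Q_t)_{t\ge h}$ satisfying Definition 2.1 at stages $t\ge h$. Each $V_t$ is then $L_t$-Lipschitz. Under closure, every compatible tail extends to a member of $\mathfrak C$, by setting $Q_t=\mathcal W_t^+B_tV_{t+1}$ for $t<h$.

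**Lemma A.1 (Clipping).** *Let $\phi$ on $\mathcal X_h$ and $g$ on $C_h$ be $L_h$-Lipschitz. Suppose $\phi-e\le g\le\phi+e'$ on $C_h$, where $e,e'\ge0$. Then $g$ has an $L_h$-Lipschitz extension that lies between $\phi-e$ and $\phi+e'$ everywhere.*

*Proof.* Take $\max\{\phi-e,\min\{\mathcal W_h^+g,\phi+e'\}\}$. □

## B. Proofs for Relative Envelopes

### B.1. Proof of Theorem 3.2

**Step 1: solutions.** For real-valued $u$, (L) is the Lipschitz condition and (M) says $u(s)=\max_au(s,a)$. Together, (B) and (F) are the Bellman equation. The system is unchanged by adding a constant. Hence $u$ is a real solution if and only if $u-u(\bot)\in\mathfrak C$.

Each constraint has one value on the left and a nondecreasing function of $u$ on the right. The pointwise maximum of two solutions is therefore a solution. The operator $\mathsf T$ is monotone, satisfies $\mathsf Tu\le u$, and fixes every solution.

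**Step 2: the limit is a solution.** Fix a constraint. Its left side at iterate $k+1$ is at most its right side at iterate $k$. The right side involves finitely many nodes and commutes with decreasing limits. So $E_y$ satisfies (3.1), with values in $[-\infty,2K]$ and $E_y(y)\le0$.

**Step 3: a solution is finite everywhere or nowhere.** If a solution equals $-\infty$ at a state or at $\bot$, then it does so at some pair, by (M) or (B). From a pair at stage $h$, the value $-\infty$ spreads to all of $\mathcal X_h$ by (L), and to all of $\mathcal S_h$ by (M). It spreads to the previous stage by (B) and to the next by (F), since the supports are nonempty. It thus reaches every node. By Step 1, $E_y\equiv-\infty$ if $\mathfrak C$ is empty.

**Step 4: extremality.** Let $Q\in\mathfrak C$. Then $Q-Q(y)$ is a solution bounded above by $u_y$. Monotonicity of $\mathsf T$ gives $Q-Q(y)\le E_y$. So $E_y$ is finite, $E_y(y)=0$, and $Q^y\in\mathfrak C$. Since $Q^y-Q^y(y)=E_y$, part 1 follows.

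**Step 5: the interval.** Part 1, applied to both $x$ and $y$, confines $Q(x)-Q(y)$ to the stated interval. For $\lambda\in\mathbb R$, the function $v_\lambda=\max\{E_y,E_x+\lambda\}$ is a real solution. The difference $v_\lambda(x)-v_\lambda(y)$ is continuous in $\lambda$. It equals $E_y(x)$ for very negative $\lambda$ and $-E_x(y)$ for large $\lambda$. Every intermediate value is therefore attained. □

### B.2. Proof of Theorem 3.3

**Step 1: domination.** Let $Q\in\mathfrak C$ satisfy $Q(y)\le\ell$. Then $Q_h\le\ell$ on $Y$, so $Q_h\le U_h$. If $Q_t\le U_t$ and $t<H$, then for every $c\in C_t$,

$$\begin{aligned}
Q_{t+1}(s,a)&\le V_{t+1}(f_t(c))+L_{t+1}d^{\rm S}_{t+1}(s,f_t(c))\\
&\le U_t(c)-r_t(c)+L_{t+1}d^{\rm S}_{t+1}(s,f_t(c)).
\end{aligned}$$

Thus $Q_t\le U_t$ for all $t\ge h$. Also, $V_{t+1}\le\widetilde V_{t+1}$ implies $Q_t\le\mathcal W_t^+B_t\widetilde V_{t+1}$. Backward induction gives $Q_t\le\widetilde Q_t$.

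This applies to $Q=\underline Q$. Hence each $U_t$ is finite and $L_t$-Lipschitz, and $\widetilde Q(y)=\ell$.

**Step 2: feasibility.** Each $\widetilde Q_t$ is a minimum of two $L_t$-Lipschitz functions. By closure, $\widetilde Q_t=\min\{U_t,B_t\widetilde V_{t+1}\}$ on $C_t$. For $t<H$ and $c\in C_t$,

$$(B_t\widetilde V_{t+1})(c)\le r_t(c)+\max_aU_{t+1}(f_t(c),a)\le U_t(c).$$

For $t=H$, we have $r_H(c)=\underline Q_H(c)\le U_H(c)$. So $\widetilde Q$ is a compatible tail and extends to a member of $\mathfrak C$. Theorem 3.2 gives $\widetilde Q-\ell\le E_y$.

**Step 3: reduction to level $\ell$.** Let $Q\in\mathfrak C$ be arbitrary and put $\lambda=Q(y)-\ell\ge0$. The solution $\max\{\underline Q,Q-\lambda\}$ vanishes at $\bot$, so it belongs to $\mathfrak C$. It equals $\ell$ at $y$. Step 1 gives $Q-\lambda\le\widetilde Q$, that is, $Q-Q(y)\le\widetilde Q-\ell$. Taking $Q=Q^y$ completes the proof. □

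### B.3. Proof of Corollary 3.4

Let $\widehat{\mathfrak C}$ consist of the sequences with radii $L_h$ that satisfy $|Q_h(c)-\hat r_h(c)-V_{h+1}(\hat f_h(c))|\le\alpha_h$ on $\widehat C_h$. The enlarged $K$ bounds this class, and the proof of Theorem 3.2 applies to it unchanged.

For every $L_{h+1}$-Lipschitz $v$, the hypothesis gives $|B_hv-\hat r_h-v\circ\hat f_h|\le\alpha_h$ on $\widehat C_h$. Hence $\mathfrak C\subseteq\widehat{\mathfrak C}$, which is the first inequality.

Now let $\widehat Q\in\widehat{\mathfrak C}$. Then $|\widehat Q_h-B_h\widehat V_{h+1}|\le2\alpha_h$ on $\widehat C_h$. Both functions are $L_h$-Lipschitz, so their difference is at most $2\alpha_h+2L_h\eta_h$ on $C_h$. The operator $B_h$ is nonexpansive in the supremum norm. Applying closure and Lemma A.1 backward in $h$ produces $Q\in\mathfrak C$ with

$$\|Q_h-\widehat Q_h\|_\infty\le2\sum_{t\ge h}(\alpha_t+L_t\eta_t).$$

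A difference between two nodes changes by at most twice the largest such error. □

## C. Proof of the Game Equivalence

We use the following characterization (Akian et al., 2012). Associate with a game the inequalities

$$z_i\le\max_{j:\,i\to j}(w_{ij}+z_j)\quad(i\text{ owned by Max}),\qquad z_i\le\min_{j:\,i\to j}(w_{ij}+z_j)\quad(i\text{ owned by Min}).\tag{C.1}$$

Max wins from $i$ if and only if (C.1) has a solution with entries in $[-\infty,\infty)$ and $z_i$ finite.

Problem 3 of Theorem 4.1 reduces to problem 2 by Theorem 3.2. We give the other two reductions.

### C.1. From Envelopes to Games

Scale rewards and radii so that $K$ and all constants in (3.1) are integers. All iterates are then integers. So $E_y(x)$ is either $-\infty$ or an integer in $[-2K,2K]$.

For an integer $k$, append the constraint $u(y)\le u(x)-k$ to (3.1). By Appendix B.1, the enlarged system has a solution that is finite at $x$ if and only if $E_y(x)\ge k$.

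Create a Min vertex for each node and a Max vertex for each inequality. Join each node by a zero-weight edge to every inequality that has it on the left. Join each inequality to the nodes on its right, using its additive constant as the weight. There are no sinks. Eliminating the Max variables from (C.1) gives exactly the enlarged system. Hence Max wins from $x$ if and only if $E_y(x)\ge k$. Binary search determines $E_y(x)$ from $O(\log K)$ games of polynomial size.

### C.2. From Games to Action Certificates

Take a game with initial vertex $1$. Split each Min inequality into one inequality per edge, and introduce variables for partial maxima. Then (C.1) becomes a polynomial-size list of constraints

$$e:\quad z_i\le\max\{w+z_j,\ w'+z_k\}\tag{C.2}$$

in $n$ variables, with $|w|,|w'|\le W$ for some $W\ge1$. Put $M=2nW$, and define the *floored system*

$$z\ge0,\qquad z_i\le m_e(z):=\max\{0,\ w+z_j,\ w'+z_k\}\quad\text{for every }e.\tag{C.3}$$

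The next lemma is a small-model argument of the kind used by Bezem et al. (2008).

**Lemma C.1 (Bounded potentials).** *If Max wins from vertex $1$, then (C.3) has a solution in $[0,M]^n$ with $z_1>nW$. Conversely, any real solution of (C.3) with $z_1>nW$ implies that Max wins.*

*Proof.* Take a solution of (C.2) with $z_1$ finite, and sort its finite entries. If two consecutive values differ by more than $W$, lower all entries above the gap by the same amount, until the gap equals $W$.

This preserves (C.2). A constraint with finite left side has a finite witness, say $z_i\le w+z_j$. If $z_i$ and $z_j$ are on the same side of the gap, nothing changes. It is impossible for $z_i$ to be above the gap and $z_j$ below. If $z_i$ is below and $z_j$ above, then afterward $z_j+w\ge z_i+W+w\ge z_i$.

After all gaps are treated, the finite entries span at most $(n-1)W$. Shift them so that $z_1=(n+1)W$, and replace each $-\infty$ by $0$. The result solves (C.3) and lies in $[0,M]^n$.

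Conversely, let $z$ solve (C.3) with $z_1>nW$. Among the numbers $0,z_1,\dots,z_n$ there are consecutive values $\beta<\beta'\le z_1$ with $\beta'-\beta>W$. If $z_i\ge\beta'$, the term attaining $m_e(z)$ is not the constant $0$. Its variable is at least $\beta'-W>\beta$, and hence at least $\beta'$. Replacing all entries at most $\beta$ by $-\infty$ therefore gives a solution of (C.2) with $z_1$ finite. □

**The instance.** Use actions $\{0,1,2\}$ and radii $L_1=L_2=L_3=3M$. The states at each stage are distinct integers on the line.

- *Stage 3* has states $0,1,\dots,n$. The pairs $(i,1)$ with $i\ge1$ are holes. All other pairs are supported, with reward zero. Write $z_i=V_3(i)$, so that $z\ge0$ and $z_0=0$.
- *Stage 2* is fully supported. For $0\le i\le n$, every action at a state $p_i$ leads to $i$ with reward zero. For each constraint $e$, the three actions at a state $p_e$ lead to $0,j,k$ with rewards $0,w,w'$. Thus $V_2(p_i)=z_i$ and $V_2(p_e)=m_e(z)$.
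- *Stage 1* is fully supported. Each constraint $e$ has two states at distance one. From the first, every action leads to $p_i$ with reward $3M$, where $z_i$ is the left side of $e$. From the second, every action leads to $p_e$ with reward zero. At one further state $s^\circ$, action $0$ leads to $p_0$ with reward $nW$, and the other actions lead to $p_1$ with reward zero. All other distances between first-stage states are at least two.

For $Q\in\mathfrak C$, the Lipschitz condition on the two states of $e$ gives $3M+z_i-m_e(z)\le3M$. So $z$ solves (C.3).

Conversely, let $z\in[0,M]^n$ solve (C.3). Put $Q_3(i,1)=z_i$, and define all other values by the Bellman equations. Stage-three values lie in $[0,M]$ and stage-two values in $[-M,2M]$. Both stages are $3M$-Lipschitz, because distinct pairs are at distance at least one. Stage-one values lie in $[0,4M]$, which handles distances of at least two. The two states of a constraint differ by $3M+z_i-m_e(z)\in[M,3M]$. Actions at a common state differ by at most $M$. Hence $Q\in\mathfrak C$.

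The choice $z=0$ supplies a member of $\mathfrak C$. The gap of action $0$ at $s^\circ$ is $\max\{0,z_1-nW\}$. By Lemma C.1, this action is optimal in every compatible MDP if and only if Max does not win. This proves Theorem 4.1. □

## D. Proof of Tight Hardness

A Label Cover instance consists of a bipartite graph on $I\cup J$ without isolated vertices, alphabets $\Sigma,\Sigma'$, and a map $p_e:\Sigma\to\Sigma'$ for each edge. Labels $\sigma_i\in\Sigma$ and $\tau_j\in\Sigma'$ satisfy $e=(i,j)$ if $p_e(\sigma_i)=\tau_j$. For every $\zeta\in(0,1)$ there are fixed alphabets for which the following cases are NP-hard to distinguish (Arora et al., 1998; Raz, 1998):

- *Yes:* some labeling satisfies every edge.
- *No:* every labeling satisfies at most a fraction $\zeta$ of the edges.

Take $q=\lceil2/\varepsilon\rceil$ and $\zeta=\varepsilon^2/(4q)$. We encode labels by the partition system of Feige (1998), and decode by squared coefficients as in Håstad (2001).

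### D.1. Construction

The action set is $\Sigma$, with $|\Sigma|\ge2$ and one distinguished action $a$. Distinct states are at distance one. The radii are $(L_1,L_2,L_3)=(2,1,1)$.

- *Stage 3* has states $(j,g,k)$, where $j\in J$, $g:\Sigma'\to[q]$ and $k\in[q]$. Action $a$ is a hole. All other actions are supported, with reward zero.
- *Stage 2* has states $I\cup\{*\}$, full support and zero rewards. Action $\sigma$ at $i$ draws a uniform edge $e=(i,j)$ at $i$ and a uniform $g$, and moves to $(j,g,g(p_e(\sigma)))$. Every action at $*$ draws a uniform edge $(i,j)$ and independent uniform $g$ and $k$, and moves to $(j,g,k)$.
- *Stage 1* has one state $s$ and full support. Action $a$ moves to $*$ with reward $\beta$. Every other action $b$ moves to the $I$-endpoint of a uniform edge, with reward zero.

The instance has polynomial size. For $\beta\in[0,1]$, closure holds. Indeed, a $1$-Lipschitz state function has oscillation at most one. Its backup has oscillation at most one at stage two and at most two at stage one, and distinct pairs are at distance at least one.

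Write $z=V_3$. A hole value differs from zero by at most one, so $z$ takes values in $[0,1]$. Every $[0,1]$-valued $z$ arises from a compatible tail starting at stage two, by taking $Q_3(\cdot,a)=z$. The lower and upper envelopes correspond to $z\equiv0$ and $z\equiv1$.

Define

$$\hat z_j(\tau)=\mathbb E_g\,z(j,g,g(\tau))-\mathbb E_{g,k}\,z(j,g,k),\qquad\Phi(z)=\max_{\sigma\in\Sigma^I}\ \mathbb E_{e=(i,j)}\,\hat z_j(p_e(\sigma_i)).$$

Then $\Phi(z)\le1$, and the Bellman equations give

$$Q_1(s,b)-Q_1(s,a)=\Phi(z)-\beta.\tag{D.1}$$

### D.2. Completeness and Soundness

In the Yes case, take a satisfying labeling and put $z(j,g,k)=\mathbb I\{k=g(\tau_j)\}$. Then $\hat z_j(\tau_j)=1-1/q$, so $\Phi(z)\ge1-\varepsilon/2$.

In the No case, fix any $z$ with values in $[0,1]$. Let $\psi_\tau(g,k)=q\,\mathbb I\{g(\tau)=k\}-1$. Given $k$, these variables are independent across $\tau$, with mean zero and variance $q-1$. They are therefore orthogonal. Since $\hat z_j(\tau)=\mathbb E_{g,k}[z(j,g,k)\psi_\tau(g,k)]$, Bessel's inequality gives

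$$\sum_\tau\hat z_j(\tau)^2\le(q-1)\,\mathbb E_{g,k}\,z(j,g,k)^2\le q.$$

Label each $j$ at random, giving $\tau$ probability at least $\hat z_j(\tau)^2/q$. Label $I$ by a maximizer $\sigma$ in the definition of $\Phi(z)$. By Jensen's inequality, the expected fraction of satisfied edges is at least

$$\frac1q\,\mathbb E_{e=(i,j)}\,\hat z_j(p_e(\sigma_i))^2\ge\frac{\Phi(z)^2}{q}.$$

Hence $\Phi(z)\le\sqrt{q\zeta}=\varepsilon/2$.

### D.3. The Three Claims

For part 1, take $\beta=\varepsilon/2$. By (D.1), $\overline G_1(s,a)$ is zero in the No case and at least $1-\varepsilon$ in the Yes case. The envelope ranges are $[\beta,1+\beta]$ for $a$ and $[0,1]$ for $b$. So the upper bound in (2.1) equals one.

For part 2, take $\beta=1$. Action $a$ is always optimal, and $\underline G_1(s,b)=1-\max_z\Phi(z)$. This is at least $1-\varepsilon$ in the No case and at most $\varepsilon$ in the Yes case. The lower bound in (2.1) equals zero.

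For part 3, take $\beta=3/2$ and reduce $L_1$ to one. The first-stage Lipschitz condition becomes $|\Phi(z)-3/2|\le1$, which is equivalent to $\Phi(z)\ge1/2$. So $\mathfrak C$ is nonempty exactly in the Yes case. This proves Theorem 5.1. □

## E. Proofs for Certifiable Policies

### E.1. Proof of Theorem 6.1

The algorithm relaxes each maximum using bounds computed from the preceding relaxation. Ehlers (2017) uses the same device to verify neural networks. Here closure supplies an error bound in terms of the true gaps.

**Step 1: validity.** Suppose $\mathcal K_{h+1}$ contains all compatible tails from stage $h+1$. Then $\mathcal Q_h$ contains all compatible tails from stage $h$. Hence $\overline\gamma_h\ge\overline G_h$ and $\underline\gamma_h\le\underline G_h$. The function $V_h=\max_aQ_h(\cdot,a)$ satisfies the constraints added in step 3, so $\mathcal K_h$ also contains these tails. The polytopes are nonempty by closure and bounded by induction.

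**Step 2: rounding.** We show that each point of $\mathcal K_h$ admits a compatible tail $\widetilde Q$ with

$$V_h-e_h\le\widetilde V_h\le V_h.\tag{E.1}$$

This is trivial at $H+1$. Assume it at $h+1$, and take a point of $\mathcal Q_h$. On $C_h$,

$$Q_h-e_{h+1}\le B_h\widetilde V_{h+1}\le Q_h.$$

The middle function is $L_h$-Lipschitz by closure. Lemma A.1 extends the compatible tail by a function $\widetilde Q_h$ with

$$Q_h-e_{h+1}\le\widetilde Q_h\le Q_h\quad\text{on }\mathcal X_h.\tag{E.2}$$

Every difference of two action values therefore changes by at most $e_{h+1}$. This proves $\overline\gamma_h\le\overline G_h+e_{h+1}$ and $\underline\gamma_h\ge\underline G_h-e_{h+1}$.

A point of $\mathcal K_h$ also satisfies $\max_aQ_h(s,a)\le V_h(s)\le\max_aQ_h(s,a)+\delta_h$. Together with (E.2), this gives (E.1).

**Step 3: ambiguity and regret.** Step 2 yields $\delta_h\le\delta_h^\star+e_{h+1}$, so $e_h\le2e_{h+1}+\delta_h^\star$. Iterating gives the stated bound on $e_h$. In a compatible MDP with optimal values $(Q,V)$, telescoping the Bellman equations gives

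$$V_h(s)-V_h^{\hat\pi}(s)=\mathbb E^{\hat\pi}\Big[\sum_{t\ge h}\big(V_t(S_t)-Q_t(S_t,\hat\pi_t(S_t))\big)\,\Big|\,S_h=s\Big]\le e_h.$$

Step 1 gives $\delta^\star\le e_1$. Hence $e_1=0$ if and only if $\delta^\star=0$.

**Step 4: running time.** Each $\overline\gamma_h(s,a)$ requires one linear program per action $b$. Each $\underline\gamma_h(s,a)$ requires one linear program with an auxiliary variable for the maximum. All have polynomially many variables and constraints.

Earlier outputs enter only through right-hand sides. Each optimal value is thus a linear combination of right-hand sides, with coefficients from a basic dual solution whose length is polynomial in the original input. A common denominator of all outputs therefore gains polynomially many bits per stage. The outputs have magnitude at most $2^{H+1}K$, by Steps 2 and 3. So the algorithm runs in polynomial time. □

### E.2. Proof of Proposition 6.2

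Choose actions $\pi_h(s)$ with $\overline G_h(s,\pi_h(s))\le\delta^\star$, and abbreviate $Q_h(s,\pi_h(s))$ to $Q_h(s,\pi)$. Fix $Q\in\mathfrak C$. Put $\mu=(1-\theta)/(1+\theta)$ and

$$Q^-=(1+\mu)Q^0-\mu Q,\qquad V^-=(1+\mu)V^0-\mu V.$$

Since $(1+\mu)\theta+\mu=1$, each $Q_h^-$ is $L_h$-Lipschitz. Since $B_h$ is affine, $Q_h^-=B_hV_{h+1}^-$ on $C_h$. The function $V_h^-$ need not be the maximum of $Q_h^-$, but

$$-\mu\delta^\star\le V_h^-(s)-Q_h^-(s,\pi)\le(1+\mu)\delta^\star.\tag{E.3}$$

Construct $\widetilde Q\in\mathfrak C$ backward. Closure and Lemma A.1 give $\widetilde Q_h$ with $\|\widetilde Q_h-Q_h^-\|_\infty\le\|\widetilde V_{h+1}-V_{h+1}^-\|_\infty$. This tail extends to a member of $\mathfrak C$, so $0\le\widetilde V_h(s)-\widetilde Q_h(s,\pi)\le\delta^\star$. By (E.3),

$$\|\widetilde V_h-V_h^-\|_\infty\le\|\widetilde Q_h-Q_h^-\|_\infty+(1+\mu)\delta^\star.$$

Hence $\|\widetilde Q_h-Q_h^-\|_\infty\le(H-h)(1+\mu)\delta^\star$.

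Let $a$ be greedy for $Q_h^0$ at $s$. Then

$$\mu\,[Q_h(s,\pi)-Q_h(s,a)]\le Q_h^-(s,a)-Q_h^-(s,\pi)\le\delta^\star+2(H-h)(1+\mu)\delta^\star.$$

Divide by $\mu$ and add $V_h(s)-Q_h(s,\pi)\le\delta^\star$ to obtain

$$V_h(s)-Q_h(s,a)\le(1+1/\mu)\,(1+2(H-h))\,\delta^\star.$$

Finally, $1+1/\mu=2/(1-\theta)$, and $Q\in\mathfrak C$ was arbitrary. □
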